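# Does the analysis of structured PCA need eigenvector perturbation theory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit principal component analysis under the spiked Wishart model when the signal lies in a union of subspaces. Wang, Lou and Pananjady (2023) showed that a projected power method converges geometrically to a statistical neighborhood of the signal. We derive this theorem from a single inequality, which compares the next iterate with the signal after the current iterate has been rescaled. The proof uses no sample eigenvectors, auxiliary lemmas or case analysis. It also gives better constants under weaker hypotheses, and does not need the subspaces to share a basis. We complement it with short proofs of the accompanying upper and lower bounds on the estimation error.

## 1 Introduction

Principal component analysis (PCA) estimates the direction of largest variance from samples $x_1,\dots,x_n\in\mathbb R^d$. When $d$ is large compared with $n$, the leading sample eigenvector is inconsistent (Johnstone and Lu, 2009), and the usual remedy is to assume that the signal has structure. Sparsity is the most familiar such assumption. Its refinements include supports that form a tree (Baraniuk et al., 2010) or a path (Asteris et al., 2015).

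Wang, Lou and Pananjady (2023), henceforth WLP, treat these models together as unions of subspaces. Their central algorithmic result is that the power method, with a projection after each step, converges locally at a geometric rate. The statement involves only the iterates and the signal. Its proof, however, passes through the leading eigenvector of a restricted sample covariance matrix that changes at every step. This raises a question:

> *Can the iterates be compared with the signal directly, with no loss in the guarantee?*

We show that they can.

### 1.1 Contributions and organization

Section 2 sets up the model, and Section 3 states the results, with theorems numbered as in WLP.

Our main contribution is the proof of Theorem 2, on local convergence. The theorem of WLP follows with its original hypotheses and constants (Corollary 1). The idea is to rescale the current iterate so that it equals the signal plus an orthogonal error. One comparison then gives a linear recursion with constant coefficients on the whole region of initialization.

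We also give short proofs of both parts of Theorem 1, on the fundamental limits of estimation. We do not revisit the initialization and hardness results of WLP. The proofs are in the appendix and invoke no result of that paper. The proof of Theorem 2, in Section A.2, can be read on its own.

### 1.2 Related work

We restrict attention to the work closest to our arguments.

**Power methods for sparse PCA.** Yuan and Zhang (2013) analyze the truncated power method by tracking a restricted sample eigenvector and bounding the loss from truncation separately. WLP adapt this scheme to unions of subspaces. For recent analyses specific to vanilla sparsity, see Kumar et al. (2026) and Hajlasz et al. (2026). Journée et al. (2010) view a power step as the maximization of a linear function over the constraint set, and we do the same.

**Power methods under other constraints.** Deshpande et al. (2014) and Yi and Neykov (2020) study convex cones. The closest precedents for our proof are Liu, Yue and So (2017, Theorem 1) for phase synchronization and Liu et al. (2022, Lemma 2) for generative priors. Both compare the projected iterate directly with the signal, and the former explicitly exploits scale invariance. Both convergence theorems start from correlation of constant order, whereas WLP allow it to be arbitrarily small when the signal is strong. Our rescaling handles this range at no extra cost, as we explain after Corollary 1. The error it produces has length equal to the tangent of the angle to the signal, which is the classical potential for the power method (see Hardt and Price, 2014).

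**Statistical limits.** Vu and Lei (2012) established minimax rates for sparse PCA, and the proof of Theorem 1 in WLP builds on their curvature and packing arguments. Our upper bound factors a difference of quadratic forms, as in Bandeira et al. (2017). Our lower bound keeps the test vectors of WLP. It avoids a packing in the manner of Duchi and Wainwright (2013), using the reduction to a single event described by Gerchinovitz et al. (2020).

## 2 Problem setting, background, and examples

We observe $n$ independent samples from $\mathcal D(\lambda;v_*):=\mathcal N(0,\Sigma)$, where
$$\Sigma=I+\lambda v_*v_*^\top,\qquad \lambda>0 .$$
The unknown unit vector $v_*$ lies in a known union of linear subspaces $\mathcal M=L_1\cup\dots\cup L_M$. WLP impose the following condition throughout. We need it only for the lower bound.

**Definition 1 (Union of linear structures).** There are an orthonormal basis $\phi_1,\dots,\phi_d$ and distinct sets $z_1,\dots,z_M\subseteq[d]$ such that $L_m=\operatorname{span}\{\phi_i:i\in z_m\}$ for every $m$.

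### 2.1 Examples

Take the standard basis. Vanilla sparse PCA corresponds to all sets of size $k$. Tree-sparse PCA corresponds to the rooted subtrees of size $k$ in a complete binary tree. Path-sparse PCA corresponds to the source-to-terminal paths in a layered graph.

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal S^{d-1}$ for the unit sphere, and $P_F$ for the orthogonal projection onto a subspace $F$. Let $L_*$ be one of the subspaces $L_m$ containing $v_*$. Every unit vector $u$ satisfies
$$\langle u-v_*,v_*\rangle=-\tfrac12\|u-v_*\|^2. \tag{1}$$

Let $\widehat\Sigma=\frac1n\sum_i x_ix_i^\top$ and $W=\widehat\Sigma-\Sigma$. For a subspace $F$, set $\rho(W,F)=\max_{u\in F\cap\mathcal S^{d-1}}|u^\top Wu|$. This is the operator norm of the symmetric matrix $P_FWP_F$, so
$$|\langle u,Ww\rangle|\le\rho(W,F)\,\|u\|\,\|w\|\qquad\text{for all }u,w\in F. \tag{2}$$
Finally, let
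$$\rho:=\max_{m_1,m_2,m_3\in[M]}\rho(W,L_{m_1}+L_{m_2}+L_{m_3}).$$
The convex hull of a finite union of subspaces is their sum, so $\rho$ is exactly the quantity $\rho(W,F^*)$ of WLP.

## 3 General results

We first treat estimation without computational constraints, and then turn to the projected power method.

### 3.1 Fundamental limits of estimation

The exhaustive search estimator $\widehat v_{\mathsf{ES}}$ maximizes $v^\top\widehat\Sigma v$ over $\mathcal M\cap\mathcal S^{d-1}$. Let $\widehat L$ be one of the subspaces $L_m$ containing it, and put $\widehat F=\widehat L+L_*$.

For the lower bound, suppose that Definition 1 holds. Let $i_*$ be an index contained in the largest number of sets $z_m$, and let $\mathcal Z_*$ be the family of sets $z_m$ that contain it. Write $\delta_H(z,z')=|z\,\triangle\,z'|$ for the Hamming distance.

**Assumption 1.** Every $z_m$ has size $k$. Moreover, for some $\xi\in[3/4,1)$, we have $Q:=|\mathcal Z_*|/N\ge16$, where
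$$N:=\max_{z\in\mathcal Z_*}\big|\{z'\in\mathcal Z_*:\delta_H(z,z')\le2(1-\xi)k\}\big|.$$

**Theorem 1 (WLP, Theorem 1).**

*(a) Choose the sign of $\widehat v_{\mathsf{ES}}$ so that $\langle\widehat v_{\mathsf{ES}},v_*\rangle\ge0$. Then*
$$\|\widehat v_{\mathsf{ES}}-v_*\|\le\frac{2\sqrt2}{\lambda}\,\rho(W,\widehat F).$$

*(b) Under Definition 1 and Assumption 1, every estimator $\widehat v$ satisfies*
$$\sup_{v_*\in\mathcal M\cap\mathcal S^{d-1}}\mathbb E\,\|\widehat v\widehat v^\top-v_*v_*^\top\|_F\ \ge\ \frac{\sqrt{2(1-\xi)}}4\,\min\left\{1,\sqrt{\frac{1+\lambda}{8\lambda^2}\cdot\frac{\log Q}{n}}\right\}.$$

The proof is in Section A.1. The factor $1/n$ in part (b) is missing from the statement in the arXiv version of WLP, although it appears in their proof and corollaries. This is a misprint: without the factor, (b) would contradict (a) as $n\to\infty$.

### 3.2 Local convergence of the projected power method

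Let $\Pi_{\mathcal M}(y)$ be a point of $\mathcal M$ nearest to $y$, with ties broken arbitrarily.

**Algorithm 1 (Projected power method).** Starting from $v_0\in\mathcal M\cap\mathcal S^{d-1}$, iterate
$$v_{t+1}=\frac{\Pi_{\mathcal M}(\widehat\Sigma v_t)}{\|\Pi_{\mathcal M}(\widehat\Sigma v_t)\|},\qquad t=0,1,2,\dots$$

WLP also normalize $\widehat\Sigma v_t$ before projecting. Since $\mathcal M$ is a cone, this does not change the iterates. The following guarantee is deterministic.

**Theorem 2.** *Let $\mathcal M$ be any finite union of subspaces. Suppose that*
$$\lambda\ge3+8\rho\qquad\text{and}\qquad\langle v_0,v_*\rangle\ge\frac{4(1+\rho)}{\lambda+1}.$$
*Then Algorithm 1 is well defined, and for all $t\ge0$,*
$$\|v_t-v_*\|\le2^{-t}\|v_0-v_*\|+\frac{4\rho}{\lambda+1}.$$

**Corollary 1 (WLP, Theorem 2).** *Suppose that $\lambda>2\rho$ and*
$$t_2(\lambda):=\frac4{\lambda+1-\rho}+\frac{10\rho}{\lambda-2\rho}<1 .$$
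*Suppose also that $v_0$ lies in the good region, meaning that*
$$\langle v_0,v_*\rangle\ge t_1(\lambda):=\frac4{\lambda+1-\rho}+\frac{5\rho}{\lambda-2\rho}.$$
*Then for all $t\ge0$,*
$$\|v_{t+1}-v_*\|\le2^{-t}\|v_0-v_*\|+\frac{6\rho}{\lambda-2\rho}.$$

These are proved in Sections A.2 and A.3.

For comparison, the original proof rests on three lemmas:

1. a perturbation bound for the leading eigenvector of a restricted sample covariance matrix;
2. a replacement lemma, showing that the restricted matrix produces the same next iterate;
3. a contraction bound for an unprojected power step with that matrix.

It combines them with bounds on the top two restricted eigenvalues and an induction with two cases. In our proof, inequality (6) takes the place of the three lemmas and the eigenvalue bounds, and the induction has no cases. The common basis was needed only in the replacement lemma, which is why it drops out of the hypotheses.

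The one-step bound of Liu et al. (2022, Lemma 2) also avoids sample eigenvectors. In our notation it has the form
$$\|v_{t+1}-v_*\|\le\frac{2\|v_t-v_*\|+C\rho}{(\lambda+1)\langle v_t,v_*\rangle}.$$
Here the noise is divided by the current correlation. Substituting the lower bound $t_1(\lambda)$ for that correlation gives an error floor of order $\rho/(1+\rho)$, while Corollary 1 requires order $\rho/\lambda$. A further argument is then needed to recover the rate. After our rescaling, the correlation affects only the orthogonal error, so the additive noise term has the right size from the first step.

## 4 Discussion

The proof of Theorem 2 uses little about the model. It needs the next iterate to score at least as well as $v_*$ against $\widehat\Sigma v_t$, and it needs the noise bound (2). About the covariance, it needs only that $\Sigma v_*=(\lambda+1)v_*$ and that $\|\Sigma h\|\le\|h\|$ for $h\perp v_*$. The theorem therefore holds for every covariance matrix with leading eigenpair $(\lambda+1,v_*)$ whose other eigenvalues are at most $1$. It would be interesting to find an equally short argument for several principal components.

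## A Appendix

### A.1 Proof of Theorem 1

**Proof of part (a).** Let $\Delta=\widehat v_{\mathsf{ES}}-v_*$ and $w=\widehat v_{\mathsf{ES}}+v_*$. These are orthogonal vectors in $\widehat F$, with $\langle w,v_*\rangle=\|w\|^2/2$ and $\|w\|\ge\sqrt2$. By optimality, (1) and (2),
$$0\le\widehat v_{\mathsf{ES}}^\top\widehat\Sigma\widehat v_{\mathsf{ES}}-v_*^\top\widehat\Sigma v_*=\langle\Delta,\widehat\Sigma w\rangle\le-\frac\lambda4\|\Delta\|^2\|w\|^2+\rho(W,\widehat F)\|\Delta\|\|w\|.$$
Hence $\|\Delta\|\le4\rho(W,\widehat F)/(\lambda\|w\|)\le2\sqrt2\,\rho(W,\widehat F)/\lambda$. ∎

**Proof of part (b).** Let $\epsilon$ be the minimum in the statement, and let $s=\frac\epsilon2\sqrt{2(1-\xi)}$. We must find a signal whose risk is at least $s/2$. Since $|\mathcal Z_*|>1$, we have $k\ge2$. For $z\in\mathcal Z_*$, define a unit vector in $\mathcal M$ and an event by
$$v_z=\sqrt{1-\epsilon^2}\,\phi_{i_*}+\frac\epsilon{\sqrt{k-1}}\sum_{i\in z\setminus\{i_*\}}\phi_i,\qquad A_z=\big\{\|\widehat v\widehat v^\top-v_zv_z^\top\|_F\le s\big\}.$$
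Note that $\langle v_z,v_{z'}\rangle\in[0,1]$. If $A_z$ and $A_{z'}$ both occur, the triangle inequality gives
$$4s^2\ge\|v_zv_z^\top-v_{z'}v_{z'}^\top\|_F^2=2-2\langle v_z,v_{z'}\rangle^2\ge\|v_z-v_{z'}\|^2=\frac{\epsilon^2\,\delta_H(z,z')}{k-1},$$
so $\delta_H(z,z')\le2(1-\xi)k$. Thus at most $N$ of the events occur at once. Under $\mathbb P_0=\mathcal D(\lambda;\phi_{i_*})^{\otimes n}$, some $z$ therefore has
$$q:=\mathbb P_0(A_z)\le N/|\mathcal Z_*|=1/Q.$$

Fix this $z$, and let $\mathbb P_z=\mathcal D(\lambda;v_z)^{\otimes n}$ and $p=\mathbb P_z(A_z)$. The two covariance matrices have equal determinants, so
$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)=\frac n2\Big(\operatorname{tr}\Big[\big(I-\tfrac\lambda{1+\lambda}\phi_{i_*}\phi_{i_*}^\top\big)\big(I+\lambda v_zv_z^\top\big)\Big]-d\Big)=\frac{n\lambda^2\epsilon^2}{2(1+\lambda)}\le\frac{\log Q}{16}.$$
On the other hand, the data processing inequality applied to the indicator of $A_z$ gives
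$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge p\log Q-\log2,$$
where the last step uses that the binary entropy is at most $\log 2$. As $Q\ge16$, we obtain $p\le\frac1{16}+\frac14<\frac12$. The risk at $v_z$ is at least $s(1-p)\ge s/2$. ∎

### A.2 Proof of Theorem 2

Write
$$e_t=\|v_t-v_*\|,\qquad \tau=\frac{4(1+\rho)}{\lambda+1},\qquad r=\frac{4\rho}{\lambda+1}.$$
The hypotheses say that $\tau+r\le1$ and $\langle v_0,v_*\rangle\ge\tau$. We claim that if $a:=\langle v_t,v_*\rangle\ge\tau$, then $v_{t+1}$ is well defined and
$$e_{t+1}\le\frac{e_t+r}2. \tag{3}$$

The theorem follows from this claim. By (1), the condition $a\ge\tau$ is equivalent to $e_t\le R:=\sqrt{2(1-\tau)}$. Since $r\le1-\tau\le R$, inequality (3) passes this condition from $t$ to $t+1$. Hence (3) holds for every $t$, and iterating it gives $e_t\le2^{-t}e_0+r$.

**Proof of claim (3).** Let $y=\widehat\Sigma v_t$. By Pythagoras, $\Pi_{\mathcal M}(y)$ is a longest vector among the projections $P_{L_m}y$. Therefore
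$$\|\Pi_{\mathcal M}(y)\|\ge\|P_{L_*}y\|\ge\langle v_*,y\rangle\ge(\lambda+1)a-\rho>0.$$
So $v_{t+1}$ is well defined, and $\langle v_{t+1},y\rangle=\|\Pi_{\mathcal M}(y)\|\ge\langle v_*,y\rangle$. With $\Delta=v_{t+1}-v_*$, this reads
$$\langle\Delta,\widehat\Sigma v_t\rangle\ge0. \tag{4}$$

Now rescale the iterate by writing $v_t/a=v_*+h$, where $h\perp v_*$. The vector $ah$ is the component of $v_t-v_*$ orthogonal to $v_*$, so
$$\tau\|h\|\le a\|h\|\le e_t. \tag{5}$$

The vectors $\Delta$, $h$ and $v_*$ lie in the span of $v_{t+1},v_t,v_*$, and hence in a sum of three of the subspaces $L_m$. Thus (2) applies to them with constant $\rho$. Divide (4) by $a$, and use $\Sigma v_*=(\lambda+1)v_*$, $\Sigma h=h$ and (1):
$$
\begin{aligned}
0\le\langle\Delta,\widehat\Sigma(v_*+h)\rangle
&=(\lambda+1)\langle\Delta,v_*\rangle+\langle\Delta,h+Wh\rangle+\langle\Delta,Wv_*\rangle\\
&\le\|\Delta\|\Big(-\frac{\lambda+1}2\|\Delta\|+(1+\rho)\|h\|+\rho\Big).
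\end{aligned}\tag{6}
$$
It follows that $\|\Delta\|\le(\tau\|h\|+r)/2$. Together with (5), this proves (3). ∎

### A.3 Proof of Corollary 1

The denominators $\lambda+1-\rho$ and $\lambda-2\rho$ both lie in $(0,\lambda+1]$. Therefore
$$1>t_2(\lambda)\ge\frac{4+10\rho}{\lambda+1},\qquad \langle v_0,v_*\rangle\ge t_1(\lambda)\ge\frac{4+5\rho}{\lambda+1},\qquad\frac{4\rho}{\lambda+1}\le\frac{6\rho}{\lambda-2\rho}.$$
The first two bounds give the hypotheses of Theorem 2. By the third, its conclusion at time $t+1$ implies the stated inequality. ∎
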